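# ON THE CONVERGENCE OF THE EULER SCHEME IN STOCHASTIC OPTIMAL CONTROL: A SHORT PROOF BY DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bonnans, Gianatti and Silva on the Euler discretization of finite horizon stochastic control problems: the discrete value functions converge locally uniformly, and discrete controls whose optimality gap tends to zero form a minimizing sequence for the continuous problem. We assume a compact action set, continuous data, dynamics that are Lipschitz in the state, and costs of at most quadratic growth. These conditions are weaker than the original ones. The proof uses neither dynamic programming nor regularity estimates for the value functions.

## 1. INTRODUCTION

The Euler scheme turns a controlled diffusion into a decision problem with finitely many stages. Two questions arise as the time step $h$ tends to zero: whether the optimal values converge, and whether good controls for the scheme are good for the diffusion. The classical tools for such questions are weak convergence of controlled Markov chains [12, 18], which requires tightness and relaxed controls, and the theory of monotone schemes [1], which requires a comparison principle for the Hamilton–Jacobi–Bellman equation. For data that are Lipschitz in space and Hölder in time, regularization of the value function also gives error estimates; see [8, 10] and ([3], Sect. 3.1).

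Bonnans, Gianatti and Silva ([4], Thm. 5.2) answered both questions in the strong formulation, allowing unbounded coefficients, a controlled and degenerate diffusion, quadratic costs and an arbitrary modulus of continuity in time. The main obstacle is one of information. A discrete control observes only the Brownian increments on the grid, whereas the step controls that they obtain from Krylov's approximation lemma ([11], Sect. 3.2, Lem. 6) may observe the whole past. They show that the extra information is useless by establishing a discrete Dynamic Programming Principle (DPP). They then handle initial times off the grid, and uniform convergence, through Lipschitz and Hölder estimates for the value functions and the Arzelà–Ascoli theorem.

In this work, we prove their theorem without these steps. We rely on two observations. First, every admissible control is an $L^2$ limit of controls that observe only the grid increments, so the DPP is unnecessary. Second, the initial time $t$ can be treated as one more control variable, by multiplying the coefficients by $\mathbf 1_{[t,T]}$. A single application of Grönwall's lemma then covers simultaneous perturbations of the time step, the control and the initial data. Both conclusions follow from one chain of inequalities, and local uniformity comes from the freedom to move the initial data. The argument needs only a compact action set and continuous data, with dynamics Lipschitz in the state and costs of at most quadratic growth. Like the original theorem, it gives no rate.

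The ingredients have precedents. The overall pattern is that of $\Gamma$-convergence [7]. The closest use of it that we know is by Leão, Ohashi and Souza [14, 15], who obtain convergence of optimal values from the density of controls adapted to a discrete filtration. They work with Brownian hitting times, actions in a cube and Hölder payoffs, and the density proof in [14] uses stochastic derivatives of martingales. Approximation by functions of finitely many observations is classical; see [16] for a recent account and [6] for the related convergence of filtrations. Our density proof adapts an orthogonality argument from the construction of the Itô integral ([13], Prop. 5.3). Freezing the noise before the initial time is also a known device ([5], Rem. 5.2), used in continuous time in [4]. Our contribution is the short and complete proof that results from combining these ideas with the joint perturbation lemma.

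Section 2 fixes the problems and the assumptions. Section 3 contains two lemmas on discrete controls. Section 4 proves the perturbation lemma and the main result, Theorem 4.2, and ends with its consequence for feedback controls. An elementary lemma on integrals is proved in the Appendix.

## 2. PRELIMINARIES

Fix $T>0$, a non-empty compact set $U\subset\mathbb R^r$, and an $m$-dimensional standard Brownian motion $W$ on $(\Omega,\mathcal F,\mathbb P)$. The maps $f$, $\sigma$, $\ell$ are defined on $[0,T]\times\mathbb R^n\times U$, with values in $\mathbb R^n$, $\mathbb R^{n\times m}$, $\mathbb R$ respectively, and $g:\mathbb R^n\to\mathbb R$. We write $\|\cdot\|$ for the norm of $L^2([0,T]\times\Omega)$.

The problems below are those of [4]. For convenience, we define all controls on the whole of $[0,T]$. Their values before the initial time do not enter the costs.

### 2.1. Continuous time problem

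For $s,t\in[0,T]$, let $\mathcal F^t_s$ be generated by the null sets and the variables $W(\tau)-W(t)$, $t\le\tau\le s$. It is trivial for $s\le t$. Let $\mathcal U^t$ be the set of $U$-valued processes that are progressively measurable for $(\mathcal F^t_s)_{s\in[0,T]}$. Then $\mathcal U^t\subset\mathcal U^0$. Measurable adapted processes, used in [4], give the same set up to equality almost everywhere ([9], Prop. 1.1.12).

For $(t,x)\in[0,T]\times\mathbb R^n$ and $u\in\mathcal U^0$, the state $X$ equals $x$ on $[0,t]$ and satisfies

$$
X(s)=x+\int_t^s f(\tau,X(\tau),u(\tau))\,\mathrm d\tau+\int_t^s\sigma(\tau,X(\tau),u(\tau))\,\mathrm dW(\tau),\qquad s\in[t,T]. \tag{2.1}
$$

The cost and the value function are

$$
J^{t,x}(u):=\mathbb E\Big[\int_t^T\ell(s,X(s),u(s))\,\mathrm ds+g(X(T))\Big],\qquad V(t,x):=\inf_{u\in\mathcal U^t}J^{t,x}(u). \tag{2.2}
$$

### 2.2. Discrete time problem

A time step is a number $h=T/N$, with $N$ a positive integer. Put $t_i:=ih$ and $\Delta W_i:=W(t_i)-W(t_{i-1})$. For $s\in[0,T]$, let $\underline s:=h\lfloor s/h\rfloor$ be the last grid point not exceeding $s$.

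For $0\le k\le N$, let $\mathcal U^h_k$ be the set of sequences $v=(v_0,\dots,v_{N-1})$ of $U$-valued random variables such that $v_i$ is deterministic for $i\le k$, and is a Borel function of $(\Delta W_{k+1},\dots,\Delta W_i)$ for $i>k$. We identify $v$ with the process equal to $v_i$ on $[t_i,t_{i+1})$. Thus

$$
\mathcal U^h_k\subset\mathcal U^h_0\subset\mathcal U^0,\qquad\text{and}\qquad \mathcal U^h_k\subset\mathcal U^t\quad\text{if }t\le t_k. \tag{2.3}
$$

For $v\in\mathcal U^h_0$, the discrete state starting from $(k,x)$ is given by $y_i=x$ for $i\le k$ and

$$
y_{i+1}=y_i+hf(t_i,y_i,v_i)+\sigma(t_i,y_i,v_i)\Delta W_{i+1},\qquad k\le i<N. \tag{2.4}
$$

The discrete cost and value function are

$$
J^h_k(x,v):=\mathbb E\Big[h\sum_{i=k}^{N-1}\ell(t_i,y_i,v_i)+g(y_N)\Big],\qquad V^h_k(x):=\inf_{v\in\mathcal U^h_k}J^h_k(x,v). \tag{2.5}
$$

In particular, $V^h_N=g$. A control $v\in\mathcal U^h_k$ is *$\varepsilon$-optimal for $V^h_k(x)$* if $J^h_k(x,v)\le V^h_k(x)+\varepsilon$. Finally, $V^h(\cdot,x)$ is the function on $[0,T]$ that is affine on each $[t_k,t_{k+1}]$ and equals $V^h_k(x)$ at each $t_k$.

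### 2.3. Assumptions

The following conditions are in force throughout, for some constant $L>0$.

**(A1)** For $\varphi=f,\sigma$, the map $\varphi$ is continuous and $|\varphi(s,y,a)-\varphi(s,y',a)|\le L|y-y'|$ for all $s,y,y',a$.

**(A2)** The maps $\ell$ and $g$ are continuous and $|\ell(s,y,a)|+|g(y)|\le L(1+|y|^2)$ for all $s,y,a$.

**Remark 2.1.** Hypotheses (H1)–(H2) of [4] imply (A1)–(A2). Indeed, they include the following requirements:

- $g$ is $C^1$ with at most quadratic growth;
- for almost every $s$, the maps $f,\sigma,\ell$ are $C^1$ in $(y,a)$, with $|f_y|,|\sigma_y|\le C$ and $|\ell|\le C(1+|y|+|a|)^2$ on $\mathbb R^n\times U$;
- $f,\sigma,\ell$ have a modulus of continuity in $s$ that is uniform in $(y,a)\in\mathbb R^n\times U$.

By the last requirement, the section of $f$, $\sigma$ or $\ell$ at any time is a uniform limit of sections satisfying the second. Hence continuity in $(y,a)$, the Lipschitz bound and the growth bound hold at every time. The last requirement then gives joint continuity.

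### 2.4. Standard estimates

By (A1) and the compactness of $[0,T]\times U$, the maps $f$ and $\sigma$ grow at most linearly in $y$, uniformly in $(s,a)$. We use the basic theorem on equations with Lipschitz coefficients ([19], Chap. 1, Thm. 6.16; [11], Sect. 2.5): equation (2.1) has a unique solution, and

$$
\mathbb E|X(s)|^4\le C_x,\qquad \mathbb E|X(s)-X(s')|^2\le C_x|s-s'|,\qquad s,s'\in[0,T], \tag{2.6}
$$

with $C_x$ independent of $t$ and of $u\in\mathcal U^0$. For fixed $h$ and $x$, induction in (2.4) bounds $\mathbb E|y_i|^2$ independently of $v$. So each of the functionals $J^{t,x}$ and $J^h_k(x,\cdot)$ is bounded, and all infima below are finite.

We also need the following form of Vitali's convergence theorem.

**Lemma 2.2.** *Let $D\subset\mathbb R^d$ be closed, let $p\in\{1,2\}$, and let $\psi:D\to\mathbb R^{d'}$ be continuous with $|\psi(z)|^p\le C(1+|z|^2)$. Let $\xi_j,\zeta_j$ be measurable maps from a finite measure space into $D$. If $(\xi_j)$ is bounded in $L^4$ and $\xi_j-\zeta_j\to0$ in $L^2$, then $\psi(\xi_j)-\psi(\zeta_j)\to0$ in $L^p$.*

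*Proof.* The proof is given in the Appendix. $\square$

## 3. DISCRETE TIME CONTROLS

We first show that the grid increments carry enough information to approximate any control. The grids need not be nested, and $U$ need not be convex.

**Lemma 3.1.** *For every $u\in\mathcal U^0$, there exist $w^h\in\mathcal U^h_0$ such that $\|w^h-u\|\to0$ as $h\to0$.*

*Proof.* We first ignore the constraint. Let $\mathbb H$ be the Hilbert space of square integrable, $(\mathcal F^0_s)$-progressively measurable, $\mathbb R^r$-valued processes. Let $E_h\subset\mathbb H$ be the subspace of step processes whose value on each $[t_i,t_{i+1})$ is a Borel function of $(\Delta W_1,\dots,\Delta W_i)$. Each map $\operatorname{dist}(\cdot,E_h)$ is a seminorm bounded by $\|\cdot\|$, so

$$
A:=\{z\in\mathbb H:\ \operatorname{dist}(z,E_h)\to0\text{ as }h\to0\}
$$

is a closed linear subspace. It contains every process

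$$
\phi(W(s_1),\dots,W(s_q))\,\mathbf 1_{[s,T]},\qquad 0\le s_1,\dots,s_q\le s\le T, \tag{3.1}
$$

with $\phi$ bounded, continuous and $\mathbb R^r$-valued. Indeed, $\phi(W(\underline{s_1}),\dots,W(\underline{s_q}))\mathbf 1_{[\underline s,T]}$ belongs to $E_h$ and tends to (3.1) by dominated convergence.

Let $z\in\mathbb H$ be orthogonal to $A$, and put $M(s):=\int_0^s z(\tau)\,\mathrm d\tau$. Orthogonality to (3.1) reads

$$
\mathbb E\big[\phi(W(s_1),\dots,W(s_q))\cdot(M(T)-M(s))\big]=0.
$$

By the monotone class theorem, $\mathbb E[M(T)\mid\mathcal F^0_s]=M(s)$. Thus $M$ is a continuous martingale of finite variation starting at zero, and every such martingale vanishes ([13], Thm. 4.8). Hence $z=0$, and $A=\mathbb H$.

We can therefore choose $z^h\in E_h$ with $\|z^h-u\|\to0$. To restore the constraint, take a finite ordered subset of $U$ that has a point within distance $h$ of each point of $U$. For $b\in\mathbb R^r$, let $\pi_h(b)$ be the first point of this subset nearest to $b$. The map $\pi_h$ is Borel, and $|\pi_h(b)-b|\le|b-a|+h$ for all $a\in U$. So $w^h:=\pi_h(z^h)$ belongs to $\mathcal U^h_0$ and

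$$
\|w^h-u\|\le2\|z^h-u\|+h\sqrt T\to0.\qquad\square
$$

The controls $w^h$ may depend on increments that precede the initial time. This cannot lower the optimal cost.

**Lemma 3.2.** *For all $0\le k\le N$, $x\in\mathbb R^n$ and $v\in\mathcal U^h_0$, we have $V^h_k(x)\le J^h_k(x,v)$.*

*Proof.* Let $\mu$ be the law of $(\Delta W_1,\dots,\Delta W_k)$. Substituting a fixed vector $\theta$ for these increments in $v$ gives a control $v^\theta\in\mathcal U^h_k$. These increments enter (2.4)–(2.5) only through $v$, and they are independent of the later ones. By Fubini's theorem,

$$
J^h_k(x,v)=\int J^h_k(x,v^\theta)\,\mathrm d\mu(\theta)\ge V^h_k(x).\qquad\square
$$

## 4. CONVERGENCE

In this section, $h_j=T/N_j$ is any sequence of time steps tending to zero. The next lemma compares the two costs when the control and the initial data are perturbed together.

**Lemma 4.1.** *Let $k_j\in\{0,\dots,N_j\}$ and $x_j\in\mathbb R^n$ satisfy $(k_jh_j,x_j)\to(t,x)$. If $u^j\in\mathcal U^0$, $v^j\in\mathcal U^{h_j}_0$ and $\|u^j-v^j\|\to0$, then*

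$$
J^{t,x}(u^j)-J^{h_j}_{k_j}(x_j,v^j)\to0.
$$

*Proof.* We drop the index $j$, except in $x_j$. Limits are taken as $j\to\infty$, and constants do not depend on $j$. Let $X$ be the state associated with $(t,x,u)$, let $(y_i)$ be the discrete state associated with $(k,x_j,v)$, and put $Y(s):=y_{\lfloor s/h\rfloor}$.

For $\varphi=f,\sigma,\ell$, define the continuous map $\hat\varphi(c,s,y,a):=c\,\varphi(s,y,a)$ on the closed set $D:=\{0,1\}\times[0,T]\times\mathbb R^n\times U$. Consider the $D$-valued processes

$$
\begin{aligned}
\xi(s)&:=\big(\mathbf 1_{\{s\ge t\}},\ s,\ X(s),\ u(s)\big),\\
\eta(s)&:=\big(\mathbf 1_{\{s\ge t_k\}},\ \underline s,\ X(\underline s),\ v(s)\big),\\
\zeta(s)&:=\big(\mathbf 1_{\{s\ge t_k\}},\ \underline s,\ Y(s),\ v(s)\big).
\end{aligned}
$$

Since $\zeta$ is constant on each $[t_i,t_{i+1})$, equations (2.1) and (2.4) give, for all $s\in[0,T]$,

$$
X(\underline s)-Y(s)=x-x_j+\int_0^{\underline s}\big[\hat f(\xi)-\hat f(\zeta)\big]\mathrm d\tau+\int_0^{\underline s}\big[\hat\sigma(\xi)-\hat\sigma(\zeta)\big]\mathrm dW(\tau). \tag{4.1}
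$$

By (2.6), $\xi$ is bounded in $L^4([0,T]\times\Omega)$ and

$$
\|\xi-\eta\|^2\le|t-t_k|+Th^2+C_xTh+\|u-v\|^2\to0.
$$

Lemma 2.2 with $p=2$ therefore yields

$$
\rho:=|x-x_j|^2+\|\hat f(\xi)-\hat f(\eta)\|^2+\|\hat\sigma(\xi)-\hat\sigma(\eta)\|^2\to0.
$$

The processes $\eta$ and $\zeta$ differ only in the state variable, so $|\hat\varphi(\eta(s))-\hat\varphi(\zeta(s))|\le L|X(\underline s)-Y(s)|$ for $\varphi=f,\sigma$. Apply the Cauchy–Schwarz inequality and the Itô isometry to (4.1). The bounded step function $e(s):=\mathbb E|X(\underline s)-Y(s)|^2$ then satisfies

$$
e(s)\le C\rho+C\int_0^se(\tau)\,\mathrm d\tau,\qquad s\in[0,T].
$$

By Grönwall's lemma, $\sup_se(s)\to0$. Hence $\|\xi-\zeta\|\le\|\xi-\eta\|+\|\eta-\zeta\|\to0$, and $X(T)-Y(T)\to0$ in $L^2(\Omega)$. Lemma 2.2 with $p=1$, applied on $[0,T]\times\Omega$ and on $\Omega$, now gives

$$
J^{t,x}(u)-J^h_k(x_j,v)=\mathbb E\int_0^T\big[\hat\ell(\xi)-\hat\ell(\zeta)\big]\mathrm ds+\mathbb E\big[g(X(T))-g(Y(T))\big]\to0.\qquad\square
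$$

We can now prove the main result.

**Theorem 4.2.** *Let $U$ be non-empty and compact, assume (A1)–(A2), and let $h_j=T/N_j\to0$.*

*(i) For every compact $K\subset\mathbb R^n$, the functions $V^{h_j}$ converge to $V$ uniformly on $[0,T]\times K$.*

*(ii) Let $(t,x)\in[0,T]\times\mathbb R^n$, $k_j:=\lceil t/h_j\rceil$ and $0\le\varepsilon_j\to0$. If $v^j\in\mathcal U^{h_j}_{k_j}$ is $\varepsilon_j$-optimal for $V^{h_j}_{k_j}(x)$, then $v^j\in\mathcal U^t$ and $J^{t,x}(v^j)\to V(t,x)$.*

*Proof.* Put $\bar V(t,x):=\inf_{u\in\mathcal U^0}J^{t,x}(u)$, so that $\bar V\le V$.

Consider first any sequence $(k_jh_j,x_j)\to(t,x)$, and any controls $v^j$ that are $\varepsilon_j$-optimal for $V^{h_j}_{k_j}(x_j)$, with $\varepsilon_j\to0$. Such controls exist, for instance with $\varepsilon_j=1/j$. Let $u\in\mathcal U^0$, and take $w^{h_j}$ from Lemma 3.1. Then

$$
\begin{aligned}
\bar V(t,x)\le J^{t,x}(v^j)&=J^{h_j}_{k_j}(x_j,v^j)+o(1)&&\text{by Lemma 4.1 for the pair }(v^j,v^j),\\
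&=V^{h_j}_{k_j}(x_j)+o(1)&&\text{since }\varepsilon_j\to0,\\
&\le J^{h_j}_{k_j}(x_j,w^{h_j})+o(1)&&\text{by Lemma 3.2},\\
&=J^{t,x}(u)+o(1)&&\text{by Lemma 4.1 for the pair }(u,w^{h_j}).
\end{aligned}
$$

Letting $j\to\infty$ and then taking the infimum over $u$, we obtain

$$
\lim_{j\to\infty}J^{t,x}(v^j)=\lim_{j\to\infty}V^{h_j}_{k_j}(x_j)=\bar V(t,x). \tag{4.2}
$$

Now take $k_j=\lceil t/h_j\rceil$ and $x_j=x$. By (2.3), $v^j\in\mathcal U^t$, so (4.2) gives $V(t,x)\le\bar V(t,x)$. Hence $\bar V=V$, and (ii) follows.

For (i), note that $V^h(s,y)$ lies between $V^h_{\lfloor s/h\rfloor}(y)$ and $V^h_{\lceil s/h\rceil}(y)$. Thus (4.2) implies

$$
V^{h_j}(z_j)\to V(z)\qquad\text{whenever }h_j\to0\text{ and }z_j\to z\text{ in }[0,T]\times\mathbb R^n. \tag{4.3}
$$

In particular, $V^h\to V$ pointwise. It is classical that (4.3) forces uniform convergence on compact sets ([17], Thm. 7.14), and we include the argument. Suppose that (i) fails. Along a subsequence, there are then $\delta>0$ and $z_j\to z$ in $[0,T]\times K$ with $|V^{h_j}(z_j)-V(z_j)|\ge2\delta$. By pointwise convergence, choose time steps $h'_j\le h_j$ with $|V^{h'_j}(z_j)-V(z_j)|\le\delta$. The numbers $V^{h_j}(z_j)$ and $V^{h'_j}(z_j)$ stay at least $\delta$ apart, yet both tend to $V(z)$ by (4.3). This is a contradiction. $\square$

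**Remark 4.3.** By Remark 2.1, Theorem 4.2 contains all the assertions of ([4], Thm. 5.2). In (ii), the control takes an arbitrary deterministic value on $[t,k_jh_j)$. The control defined in ([4], Eq. (5.11)) corresponds to the choice $v^j_{k_j-1}=v^j_{k_j}$.

In the proof of convergence, Lemmas 3.1 and 3.2 replace Krylov's lemma and the DPP. Lemma 4.1 replaces the discrete state, cost and regularity estimates of ([4], Lems. 2.3–2.5, 3.1, 5.1, A.1 and Thms. 4.1, 4.4). Those quantitative estimates have independent interest, and we neither use nor reprove them.

### 4.1. Feedback controls

The proof of the theorem is complete. It is also observed in [4] that the minimizing sequence can be taken in feedback form. This remains true under our assumptions, by the classical verification argument. We use one selection result ([2], Prop. 7.33): if $F:\mathbb R^n\times U\to\mathbb R$ is continuous and $U$ is compact, there is a Borel map $\alpha:\mathbb R^n\to U$ with $F(y,\alpha(y))=\min_{a\in U}F(y,a)$ for all $y$.

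**Corollary 4.4.** *Under the assumptions of Theorem 4.2, for each $h$ there are Borel maps $\alpha_0,\dots,\alpha_{N-1}:\mathbb R^n\to U$ such that, for all $k$ and $x$, the feedback $v_i=\alpha_i(y_i)$, $k\le i<N$, is optimal for $V^h_k(x)$. Theorem 4.2(ii) applies to these controls with $\varepsilon_j=0$.*

*Proof.* Put $S_N:=g$ and, for $i=N-1,\dots,0$,

$$
F_i(y,a):=h\ell(t_i,y,a)+\mathbb E\,S_{i+1}\big(y+hf(t_i,y,a)+\sigma(t_i,y,a)\Delta W_{i+1}\big),\qquad S_i(y):=\min_{a\in U}F_i(y,a).
$$

By backward induction, dominated convergence and the compactness of $U$, these functions are continuous with at most quadratic growth in $y$. Let $\alpha_i$ be a Borel minimizer of $F_i$.

For $v\in\mathcal U^h_k$, the increment $\Delta W_{i+1}$ is independent of $(y_i,v_i)$. Hence $\mathbb EF_i(y_i,v_i)=\mathbb E[h\ell(t_i,y_i,v_i)+S_{i+1}(y_{i+1})]$ for $k\le i<N$. Summing over $i$ gives

$$
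J^h_k(x,v)=S_k(x)+\sum_{i=k}^{N-1}\mathbb E\big[F_i(y_i,v_i)-S_i(y_i)\big].
$$

Each term of the sum is non-negative. All of them vanish for $v_i=\alpha_i(y_i)$, which, with any deterministic values for $i<k$, defines recursively an element of $\mathcal U^h_k$. $\square$

## APPENDIX

*Proof of Lemma 2.2.* Fix $\varepsilon,R>0$. Since $\psi$ is uniformly continuous on $D\cap\{|z|\le R+1\}$, there is $\delta\in(0,1)$ such that

$$
\{|\psi(\xi_j)-\psi(\zeta_j)|>\varepsilon\}\subset\{|\xi_j|>R\}\cup\{|\xi_j-\zeta_j|>\delta\}.
$$

By Markov's inequality, the right-hand side has measure at most $C'R^{-4}+o(1)$, with $C'$ independent of $R$ and $j$. As $R$ is arbitrary, $\psi(\xi_j)-\psi(\zeta_j)\to0$ in measure. Moreover,

$$
|\psi(\xi_j)-\psi(\zeta_j)|^p\le C''(1+|\xi_j|^2)+C''|\xi_j-\zeta_j|^2.
$$

The first term on the right is bounded in $L^2$ and the second tends to zero in $L^1$. So the left-hand side is uniformly integrable, and Vitali's theorem gives the conclusion. $\square$
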